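\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Nearly Tight Complexity of Residual Methods for Gradient Fields without Breakdown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Riemannian spectral residual method (RSANE) stops with a breakdown when the derivative of the squared residual along the field becomes too small. We determine, up to a factor $\kappa^{o(1)}$, the cost of finding a zero of a smooth gradient field on which this never happens. Here the Jacobian is bounded by $L$, the breakdown test is passed everywhere with constant $\mu$, and $\kappa=L/\mu$. On every complete connected manifold, constant steps along the residual reduce its norm by a factor $\epsilon$ in $O(\kappa\log(1/\epsilon))$ evaluations. We prove that, for every $\eta>0$, all large $\kappa$ and all $\epsilon\le1/30$, any deterministic method needs $\kappa^{1-\eta}\log(1/\epsilon)$ evaluations in a Euclidean space of large dimension, even if it receives all derivatives. The same holds for randomized methods whose queries stay in a prescribed ball. Thus neither spectral parameters, nor momentum, nor Newton steps can improve the exponent of $\kappa$, although the exponent $1/2$ is attainable when the Jacobian is positive definite in all directions.
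\end{abstract}

\section{Introduction}\label{sec:1}

This work concerns the number of evaluations needed to solve
\begin{equation}\label{problem}
F(X)=0_X,\qquad F=\nabla f,
\end{equation}
where $f$ is a smooth function on a complete connected Riemannian manifold $\mathcal M$. Eigenvalue problems and joint diagonalization lead to equations of this form.

The method SANE of La Cruz and Raydan \cite{LR} searches along $\pm F(X_k)$, with the spectral step--size of Barzilai and Borwein \cite{BB}. Oviedo and Lara \cite{OL} extended it to manifolds under the name RSANE, and tested it on gradient fields against the conjugate gradient method of \cite{YZBJ}. RSANE computes the derivative $\sigma_k$ of $\frac12\|F\|^2$ along $F(X_k)$, and declares a \emph{breakdown} if $|\sigma_k|<\epsilon_1\|F(X_k)\|^2$. According to \cite{OL}, if the initial level set is compact and no breakdown occurs, then the residual tends to zero. No rate is given. Since the purpose of the spectral parameter is acceleration, it is natural to ask what rate the absence of breakdown can support.

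For \eqref{problem}, breakdown is excluded when $\epsilon_1\le\mu$ and
\begin{equation}\label{nb}
\sigma_f:=\nabla^2f[\nabla f,\nabla f]\ge\mu\|\nabla f\|^2\quad\text{on }\mathcal M.
\end{equation}
The opposite sign is handled by replacing $f$ with $-f$. The quantity $\sigma_f$ is Aronsson's infinity Laplacian \cite{Ar}. Condition \eqref{nb} asks for strong convexity in the direction of the gradient only. Equivalently, the residual decays at rate at least $\mu$ at every instant of every gradient trajectory.

Suppose that $\|\nabla^2f\|\le L$, and let $\kappa=L/\mu$. Condition \eqref{nb} lies between two well--studied assumptions. It follows from strong convexity, for which the optimal dependence on $\kappa$ is $\sqrt\kappa$ \cite{NY,Ne}. It implies the Polyak--\L ojasiewicz (PL) inequality, under which the gradient method needs $O(\kappa\log(1/\epsilon))$ steps \cite{Po}. Acceleration survives some relaxations of convexity, such as quasar--convexity \cite{HSS} and a gradient aiming condition \cite{He}.

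The work closest to ours is that of Yue, Fang and Lin \cite{YFL}, who proved a first--order lower bound of order $\kappa\log(1/\epsilon)$ for smooth PL functions. Their construction is used in recent lower bounds for generalized PL conditions \cite{MKT} and for Gauss--Newton methods \cite{YG}. These results do not cover \eqref{nb}. The PL inequality allows a trajectory to slow down and speed up repeatedly, whereas under \eqref{nb} no trajectory ever regains speed. In one variable, for example, \eqref{nb} forces convexity and the PL inequality does not. To our knowledge, the best lower bound available under \eqref{nb} was the one of order $\sqrt\kappa\log(1/\epsilon)$ inherited from quadratics.

We raise this bound to $\kappa^{1-\eta}\log(1/\epsilon)$, for every fixed $\eta>0$, all sufficiently large $\kappa$ and all $\epsilon\le1/30$. The hard fields are smooth and live in Euclidean spaces of large dimension. The bound applies to all deterministic methods that use local information, and to randomized ones whose queries lie in a prescribed ball. Hence the optimal exponent of $\kappa$ under \eqref{nb} is exactly one.

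The use of hidden coordinates, of maxima that conceal them, and of adversarial or random rotations comes from \cite{NY,WS,CDHS}. The new ingredient is a recursion that preserves \eqref{nb}. It multiplies the number of necessary queries by $K$, while it multiplies $\kappa$ by only $O(K\log K)$.

Section \ref{sec:2} introduces the function class, the methods and the upper bound. Section \ref{sec:3} constructs the recursion, and Section \ref{sec:4} derives the lower bound. Section \ref{sec:5} discusses what remains open.

\section{Preliminaries on Gradient Fields and Chains}\label{sec:2}

Throughout, smooth means $C^\infty$.

\begin{definition}
For $0<\mu\le L$, the class $\G(L,\mu)$ consists of the smooth functions on $\mathcal M$ that satisfy $\|\nabla^2f\|\le L$ and \eqref{nb}.
\end{definition}

The next lemma places this class within the scope of Polyak's argument \cite{Po}.

\begin{lemma}\label{lem:PL}
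Every $f\in\G(L,\mu)$ attains its infimum $f^*$, and
\begin{equation}\label{PL}
2\mu(f-f^*)\le\|\nabla f\|^2\le2L(f-f^*).
\end{equation}
For $0<\epsilon<1$, the iteration $X_{k+1}=\exp_{X_k}(-F(X_k)/L)$ reaches a point with $\|F(X_k)\|\le\epsilon\|F(X_0)\|$ within $\lceil4\kappa\rceil\lceil\log_2(1/\epsilon)\rceil$ steps.
\end{lemma}

\begin{proof}
Along the flow of $-F$ from $X$, the residual at time $t$ is at most $e^{-\mu t}\|F(X)\|$. Hence the flow converges, locally uniformly in $X$, to a critical point $X_\infty$, and
\[
0\le f(X)-f(X_\infty)\le\|F(X)\|^2/(2\mu).
\]
The continuous function $X\mapsto f(X_\infty)$ takes only critical values, so it is constant by Sard's theorem. This proves attainment and the first inequality.

A step of the iteration lowers $f$ by at least $\|F(X_k)\|^2/(2L)$, which proves the second inequality. It also gives $\sum_{k\ge i}\|F(X_k)\|^2\le\kappa\|F(X_i)\|^2$. Thus the residual of any iterate is halved within $\lceil4\kappa\rceil$ further steps. \qed
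\end{proof}

\begin{definition}
A \emph{method} on $\R^d$ starts at $X_0=0$. It chooses $X_{k+1}$ from the germs of $f$ at $X_0,\dots,X_k$ and, if it is randomized, from a random seed. It may know $L$, $\mu$, $\epsilon$ and $d$. All trial points and the output count as queries $X_k$.
\end{definition}

A germ determines $f$, $F$ and all their derivatives at the point. Our building block is the following variant of the robust zero--chains of \cite{CDHS}.

\begin{definition}\label{def:chain}
A \emph{$(\kappa,N)$--chain} is a function $U\in\G(1,1/\kappa)$ on some $\R^n$, with $\min U=0$ and $U(0)=1$, together with coordinate subspaces
$\{0\}=E_0\subseteq E_1\subseteq\dots\subseteq E_N=\R^n$, whose orthogonal projections are denoted by $\Pi_q$, such that
\begin{enumerate}
\item[(i)] $U=U\circ\Pi_{q+1}$ in a neighborhood of $E_q$, for every $q<N$;
\item[(ii)] $U\ge1/2$ on $E_{N-1}$.
\end{enumerate}
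\end{definition}

A chain remains a chain if $\kappa$ is increased or $N$ is decreased. The function $(x-\sqrt2)^2/2$ is a $(1,1)$--chain.

\section{Recursive Construction of Hard Gradient Fields}\label{sec:3}

We first describe the idea. A coordinate $t$ slides at speed close to one past $K$ \emph{gates}. Gate $k$ stops $t$ unless a coordinate $v_k$ has moved away from zero. The force that moves $v_k$ is cancelled exactly by unsolved copies of a given chain, which we call \emph{locks}.

A lock that keeps the residual large while $t$ is stopped would cost a trajectory a fixed fraction of its speed, and this cannot be afforded $K$ times. Each gate therefore has about $2\log K$ locks of geometrically increasing size. A trajectory arriving from the left meets the smallest lock first, opens the gate at negligible cost, and bypasses the others in a narrow valley. A method that jumps past the smallest lock meets a larger one, which takes equally many queries.

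\subsection{The Gates}

\paragraph{Fixed functions.}
Choose the following smooth functions once and for all. Those in the first four items take values in $[0,1]$.
\begin{itemize}
\item $\vartheta$ is nondecreasing, with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta=1$ on $[1,\infty)$.
\item $\beta$ has support in $(-\frac12,\frac12)$ and equals $1$ near $[-\frac14,\frac14]$.
\item $\rho,\tilde\rho$ have support in $(-1,1)$, $\sum_{j\in\mathbb Z}\rho(\cdot-j)=1$, and $\tilde\rho=1$ near $\operatorname{supp}\rho$.
\item $\zeta,\tilde\zeta$ vanish on $(-\infty,\frac18]$, equal $1$ on $[\frac14,\infty)$, and $\tilde\zeta=1$ near $\operatorname{supp}\zeta$.
\item $h_1,h_2$ vanish on $(-\infty,0]$, with $h_1'(\tau)=e^\tau\vartheta(\tau)$ and $h_2''=\vartheta$. Thus $h_1''\ge h_1'\ge0$.
\item $T$ is nondecreasing on $(-\infty,\frac34)$, vanishes on $(-\infty,\frac12]$, and equals $(\frac34-x)^{-1}$ near $\frac34$.
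\item $\psi_1$ satisfies $0\le\psi_1'\le\frac12$, $\psi_1(1)=1$, and $\psi_1(x)=\pm2$ for $\pm x\ge10$.
\item $\psi_2$ is odd and nondecreasing, with $\psi_2(x)=x$ on $[-1,1]$ and $\psi_2=2$ on $[3,\infty)$.
\end{itemize}

\paragraph{Parameters.}
We shall choose, in this order, a large absolute constant $H$, a small absolute constant $\delta\le1/10$, a large integer $K$, and large numbers $\lambda\ge12$ and $A$ depending on $K$. The letter $C$ denotes constants that depend only on the fixed functions, and $C_H$ may also depend on $H$. Constants in $O_K(\cdot)$ may depend on $H,\delta,K$, but not on $\lambda$ or $A$. Set
\[
m=\lceil2\log K\rceil,\qquad\ell=m/\delta,\qquad\gamma=\frac1{80K\ell}.
\]

\paragraph{The valleys.}
Define $W\ge0$ by $W(1)=0$ and $W'(x)=x-\psi_1(x)+\psi_2(\lambda(x-1))$. Then $W''\ge\frac12$, the sign of $W'$ is that of $x-1$, and
\begin{equation}\label{W}
W''\ge\lambda\ \text{ if }|x-1|\le1/\lambda,\qquad|W'|\ge1\ \text{ if }|x-1|\ge1/\lambda.
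\end{equation}
On $[-10,10]$ we have $|W|,|W'|\le C$. For $\pm x\ge10$ we have $W=x^2/2+c_\pm$ with $|c_\pm|\le C$. On $(-\infty,\frac34]$ the derivative $W'$ does not depend on $\lambda$, so neither does
\[
\phi(x)=(W(0)-W(x))\beta(2x).
\]
Note that $W+\phi$ is constant near $0$.

Let $y=(t,v_1,\dots,v_K)$, and let $v_0$ denote the constant $H$. For $1\le k\le K$, put
\[
r_k=m\,\vartheta\Big(\frac{2(t-(k-1)\ell)}{\ell}\Big),\quad
s_k=He^{r_k-m},\quad x_k=\frac{v_k}{s_k},\quad V_k=s_k^2W(x_k).
\]
Then $|r_k'|,|r_k''|\le C\delta$ and $|s_k'|,|s_k''|\le C\delta s_k$. We call gate $k$ \emph{moving} if $(k-1)\ell<t<(k-\frac12)\ell$. At most one gate is moving, and the other gates have $s_k'=s_k''=0$.

The driving term is a quadratic function of arc length along the curve $v_k=s_k(t)$:
\[
\alpha(t)=\int_0^t\Big(1+\sum_ks_k'^{\,2}\Big)^{1/2},\qquad
b(t)=\frac{\alpha(t)}{10K\ell}-1,\qquad p(t)=5K\ell\,b(t)^2.
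\]
For small $\delta$ we have $1\le\alpha'\le1.01$. Moreover,
\begin{equation}\label{p}
p'=b\alpha',\qquad p''\ge8\gamma+b\alpha''.
\end{equation}
Let $t_*\ge9K\ell$ be the zero of $b$.

\paragraph{Barriers and switches.}
The barrier of gate $k$ is the smooth function
\[
Y_k=h_1\big(t-(k-\tfrac12)\ell-T(v_k/H)\big)\ \text{ if }v_k<\tfrac34H,\qquad Y_k=0\ \text{ otherwise}.
\]
For $1\le j\le m$, let $a_j=C_1H^2e^{2(j-m)}$ and
\begin{align*}
D_{kj}&=\zeta(v_{k-1}/H)\,\rho(r_k-j)\,s_k^2\phi(x_k),\\
S_{kj}&=\tilde\zeta(v_{k-1}/H)\,\tilde\rho(r_k-j)\,\beta(x_k),\\
B_{kj}&=D_{kj}+1.8\,a_jS_{kj}+3a_j\,\vartheta\Big(\frac t{K\ell}-1\Big)\zeta(v_K/H).
\end{align*}
The absolute constant $C_1\ge1$ is chosen so that $|D_{kj}|\le a_j/20$. Observe that $\sum_{k,j}a_j\le CKH^2$. Finally, define
\begin{align*}
P={}&p(t)+Ah_2(t-t_*)+\big(1-\vartheta(t-t_*-1)\big)\sum_kY_k\\
&+\sum_k\big(V_k+s_k^2\phi(x_k)\big)-\sum_{k,j}D_{kj},
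\end{align*}
and, for weights $w\in[0,1]^{K\times m}$,
\[
P_w=P+\sum_{k,j}w_{kj}B_{kj}.
\]
Once all parameters are fixed, $\nabla^2P_w$ is bounded uniformly in $y$ and $w$.

\subsection{An Inequality for All Weights}

The weights will describe how strongly the locks are engaged. The next lemma shows that $P_w$ satisfies \eqref{nb} up to a term that the locks will supply. Let
\[
\Omega=\{y:\ t\le2K\ell\ \text{ or }\ v_K\le H/2\}.
\]

\begin{lemma}\label{lem:gate}
There are absolute constants $H,\delta,\Lambda$ such that, for every large $K$ and suitable $\lambda,A$, the following holds for all $y$ and $w$. With $g=\nabla P_w(y)$,
\begin{equation}\label{star}
\mathcal S:=\nabla^2P_w[g,g]+\Lambda\one_{t<K\ell}\sum_{k,j}w_{kj}^3a_j
\ \ge\ 2\gamma\|g\|^2+\frac\gamma2\one_\Omega.
\end{equation}
\end{lemma}

\begin{proof}
Write $g=(g_t,g_1,\dots,g_K)$, $\nu_k=\partial_tY_k\ge0$ and $\nu=\sum_k\nu_k$. If $\nu_k>0$, then $t>(k-\frac12)\ell$, $s_k=H$ and $x_k<\frac34$. We establish four estimates and then distinguish three cases.

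\smallskip\noindent\emph{The component $g_t$.}
Let $t\le t_*+1$. Since $2W-xW'$ is bounded and at most one gate is moving,
\[
|g_t-b\alpha'-Ah_2'(t-t_*)-\nu|\le CH^2(\delta+1/\ell)\le\tfrac18
\]
for small $\delta$. Consequently,
\begin{equation}\label{gt}
g_t\ge\nu-2\ \text{ if }0\le t\le t_*+1,\qquad g_t\le\nu-\tfrac12\ \text{ if }t\le2K\ell.
\end{equation}
In particular, $g_t^2\le4+\nu g_t^2$ whenever a gate is moving.

\smallskip\noindent\emph{The barriers.}
For $t\le t_*+1$ we claim that
\begin{equation}\label{Y}
\nabla^2Y_k[g,g]\ge\tfrac12\nu_kg_t^2-\tfrac1{16}g_k^2\one_{\nu_k>0}.
\end{equation}
This follows from $h_1''\ge h_1'\ge0$ unless $\nu_k>0$ and $\frac12<x_k<\frac34$. In that situation put $T_1=T'(x_k)/H$ and $T_2=T''(x_k)/H^2$. Locally $v_k$ occurs only in $V_k$ and $Y_k$, so
\[
g_k=HW'(x_k)-\nu_kT_1\le-H.
\]
Since $g_t\ge-2$,
\begin{align*}
\nabla^2Y_k[g,g]&\ge\nu_k\big[(g_t+T_1|g_k|)^2-T_2g_k^2\big]\\
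&\ge\nu_k\big[g_t^2-8-(T_2-\tfrac12T_1^2)g_k^2\big].
\end{align*}
Near $\frac34$ we have $T''\le\frac12T'^2$, and elsewhere $T',|T''|\le C$. Hence
\[
(T_2-\tfrac12T_1^2)g_k^2\le C+C\nu_k^2/H^4.
\]
Using $\nu_k\le g_t+2$ and taking $H$ large, we obtain
\[
\nabla^2Y_k[g,g]\ge\nu_k(\tfrac34g_t^2-C)\ge\tfrac12\nu_kg_t^2-C.
\]
As $g_k^2\ge H^2$, a sufficiently large $H$ gives \eqref{Y}. This fixes $H$.

\smallskip\noindent\emph{The valleys.}
Drop the index from $s_k,x_k$, and put $\xi=g_k-xs'g_t$. Differentiation gives
\begin{equation}\label{Vexact}
\nabla^2V_k[g,g]=W''\xi^2+2s'W'g_t\xi+\big[2s'^2W+ss''(2W-xW')\big]g_t^2.
\end{equation}
If the gate is moving and $|x|\le10$, then $|g_k|\le Cs$. If $|x|\ge10$, then $V_k=v_k^2/2+c_\pm s^2$. Together with $W''\ge\frac12$, these facts yield
\begin{equation}\label{V}
\nabla^2V_k[g,g]\ge\tfrac14g_k^2-C\delta s_k^2(1+g_t^2)\one_{k\text{ moving}}.
\end{equation}

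\smallskip\noindent\emph{The remaining terms.}
Let $R_w=\sum_ks_k^2\phi(x_k)+\sum_{k,j}(w_{kj}B_{kj}-D_{kj})$. Its first and second partial derivatives are bounded by $C_HK$. Those involving $v_k$ vanish unless $|x_k|\le\frac12$, and then $|g_k|\le C_HK$. Therefore
\begin{equation}\label{R}
|\nabla^2R_w[g,g]|\le C_HK^5(1+g_t^2).
\end{equation}

\smallskip\noindent\emph{Case 1: $t\ge t_*+1$.}
No gate is moving. The truncated barriers have first and second derivatives $O_K(1)$. They depend on $v_k$ only where $H/2\le v_k\le3H/4$, and there $g_k=O_K(1)$. Thus $g_t\ge Ah_2'(1)-O_K(1)$ and
\[
\mathcal S\ge Ag_t^2+\tfrac14\sum_kg_k^2-O_K(1)(1+g_t^2).
\]
For large $A$ this implies \eqref{star}.

\smallskip\noindent\emph{Case 2: $t<t_*+1$, and some $k$ has $t\ge k\ell$ and $v_k\le H/2$.}
Then $\nu\ge e^{\ell/2}\ge K^{10}$ and $g_t\ge\nu-2\ge1$. By \eqref{p}, \eqref{Y}, \eqref{V} and \eqref{R},
\[
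\mathcal S\ge(\tfrac12\nu-C_HK^5)g_t^2+\tfrac18\sum_kg_k^2.
\]
For large $K$ this implies \eqref{star}.

\smallskip\noindent\emph{Case 3: $t<t_*+1$, and every $k$ has $t<k\ell$ or $v_k>H/2$.}
Near $y$, each factor $\zeta$ or $\tilde\zeta$ either equals $1$ or multiplies zero, so we may replace all of them by $1$. Then
\[
R_w=\Theta(t)+\sum_ks_k^2Z_k(r_k,x_k),
\]
where $\Theta$ collects the last terms of the $w_{kj}B_{kj}$, and
\begin{align*}
Z_k(r,x)={}&\rho(r)\phi(x)\\
&+\sum_{j=1}^mw_{kj}\big[\rho(r-j)\phi(x)+1.8\,C_1e^{2(j-r)}\tilde\rho(r-j)\beta(x)\big].
\end{align*}
For large $K$ we have $|\Theta''|\le CH^2/(K\ell^2)\le\gamma$. The function $Z_k$ vanishes for $|x|\ge\frac12$. Only the at most two indices with $|r-j|<1$ contribute to it, so its derivatives of order at most two are bounded by $C$. Define
\[
\Gamma_k=\nabla^2(V_k+s_k^2Z_k)[g,g]+\Lambda\one_{t<K\ell}\sum_jw_{kj}^3a_j+b\alpha''g_t^2\one_{k\text{ moving}}.
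\]

\smallskip\noindent\emph{(a) Suppose that gate $k$ is not moving, or that $|x_k-1|>1/\lambda$.}
We show that
\begin{equation}\label{Ga}
\Gamma_k\ge\frac{g_k^2}8+\frac{s_k^2}{100}\one_{x_k<3/4}-\frac{CH^2}{K^4}\one_{t<K\ell}-\frac{\nu g_t^2}4\one_{k\text{ moving}}.
\end{equation}
By \eqref{V} and the sentence following \eqref{gt}, for small $\delta$,
\begin{align*}
\Gamma_k\ge{}&(\tfrac14+\partial_x^2Z_k)g_k^2+\Lambda\one_{t<K\ell}\sum_jw_{kj}^3a_j\\
&-(C\delta s_k^2+\tfrac14\nu g_t^2)\one_{k\text{ moving}}.
\end{align*}
If $|x_k|>\frac12$, then $Z_k=0$ nearby. If, in addition, the gate is moving or $x_k<\frac34$, then $|g_k|\ge s_k$, by \eqref{W} and because $\partial_{v_k}Y_k$ is zero or has the sign of $W'$. This gives \eqref{Ga} for $|x_k|>\frac12$.

If $|x_k|\le\frac12$, the assumption of Case 3 forces $t<k\ell\le K\ell$. Here $g_k=s_k(W'+\partial_xZ_k)$, so $|g_k|\le Cs_k$. Let $w_0>0$ be a small absolute constant. There are three possibilities.
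\begin{itemize}
\item If $r_k<1$, then $s_k^2\le CH^2K^{-4}$, and \eqref{Ga} follows.
\item If $r_k\ge1$ and $w_{kj}\le w_0$ for all $j$ with $|r_k-j|<1$, then $|\partial_xZ_k|$ and $|\partial_x^2Z_k|$ are at most $\frac1{16}$, by the choice of $w_0$. Hence $|g_k|\ge s_k/2$, and \eqref{Ga} follows for small $\delta$.
\item Otherwise $\sum_jw_{kj}^3a_j\ge e^{-2}w_0^3s_k^2$, and \eqref{Ga} follows for a large absolute constant $\Lambda$.
\end{itemize}

\noindent\emph{(b) Suppose that gate $k$ is moving and $|x_k-1|\le1/\lambda$.}
Now $g_t=O_K(1)$. Write $\approx$ for equality up to $O_K(|\xi|+1/\lambda)$. We have $W\approx0$, $x\approx1$ and $sW'=g_k\approx s'g_t$. Hence $s(2W-xW')\approx-s'g_t$. The exact identity
\[
g_t=b\alpha'+\nu+s's(2W-xW')
\]
and $\alpha'^2=1+s'^2$ give $\alpha'^2g_t\approx b\alpha'+\nu$. Since $\alpha''=s's''/\alpha'$, formula \eqref{Vexact} becomes
\[
\Gamma_k\approx W''\xi^2+s's''\Big(\frac b{\alpha'}-g_t\Big)g_t^2
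\approx W''\xi^2-\frac{s's''}{\alpha'^2}\,\nu g_t^2.
\]
This cancellation is the reason for using arc length in $p$. For small $\delta$ we have $|s's''|\le\frac14$ and $2\gamma g_k^2\le\xi^2+\gamma g_t^2$. Using $W''\ge\lambda$ and minimizing over $\xi$, we get
\begin{equation}\label{Gb}
\Gamma_k\ge2\gamma g_k^2-\gamma g_t^2-\tfrac14\nu g_t^2-O_K(1/\lambda).
\end{equation}

We now add \eqref{p}, \eqref{Y}, \eqref{Ga}, \eqref{Gb} and the bound on $\Theta''$. At most one gate is moving, and that gate has $\nu_k=0$. Therefore
\[
\mathcal S\ge2\gamma\|g\|^2+4\gamma g_t^2+\frac{H^2}{100}\one_{\nu>0}
-\Big(\frac{CH^2}{K^3}+O_K(1/\lambda)\Big)\one_{t<K\ell}.
\]
For large $K$, and then large $\lambda$, the last bracket is at most $\gamma/2$. In Case 3, $y\in\Omega$ is equivalent to $t\le2K\ell$. At such a point, \eqref{gt} shows that $\nu>0$ or $|g_t|\ge\frac12$. The two middle terms then add up to at least $\gamma$, which proves \eqref{star}. \qed
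\end{proof}

\subsection{Attaching the Locks}

\begin{lemma}\label{lem:amp}
There is an absolute constant $C_0$ such that, for every large integer $K$, there is $\kappa_K\ge1$ with the following property. Suppose that a $(\kappa',N)$--chain exists, with $\kappa'\ge\kappa_K$. Then, for every $\kappa\ge C_0\kappa'K\log K$, there is a $(\kappa,KN)$--chain $\widehat U$ with $\|\nabla\widehat U(0)\|^2\le20/\kappa$.
\end{lemma}

\begin{proof}
Let $U$ be the given chain. Fix an absolute constant $M\ge2$ with $0.15M^2\ge\Lambda$. On separate blocks of variables $z_{kj}$, define the locks
\[
u_{kj}(z_{kj})=a_jU\big(\sqrt{M\kappa'/a_j}\;z_{kj}\big)\in\G(M\kappa',M).
\]
Fix a smooth convex function $\chi$ such that $\chi=0$ on $(-\infty,0]$, $\chi'=1$ on $[0.1,\infty)$, and $\chi''\ge\chi'$ wherever $\chi'\le\frac12$. Set
\begin{equation}\label{f}
f(y,z)=P(y)+\sum_{k,j}a_j\,\chi\Big(\frac{u_{kj}(z_{kj})+B_{kj}(y)}{a_j}-2\Big).
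\end{equation}
At a given point, let $w_{kj}$ be the value of $\chi'$ in the corresponding term, and let $n_{kj}=\|\nabla u_{kj}\|$. We omit the indices inside sums. By \eqref{PL},
\begin{equation}\label{n}
2Mu\le n^2\le2M\kappa'u.
\end{equation}

\smallskip\noindent\emph{Absence of breakdown.}
We have $\nabla_yf=\nabla P_w=g$, $\nabla_{z_{kj}}f=w_{kj}\nabla u_{kj}$, and
\[
\sigma_f=\nabla^2P_w[g,g]+\sum\Big[w^3\sigma_u+\frac{\chi''}a\big(wn^2+\langle\nabla B,g\rangle\big)^2\Big].
\]
Recall that $\sigma_u\ge Mn^2$. If $t<K\ell$, then $B\le1.85a$, so $w>0$ implies $u\ge0.15a$. In that case $\frac12Mw^3n^2\ge\Lambda w^3a$ by \eqref{n}. Lemma \ref{lem:gate} therefore gives
\begin{equation}\label{excess}
\sigma_f-\gamma\|\nabla f\|^2\ge\gamma\|g\|^2+\frac\gamma2\one_\Omega+\sum I,
\end{equation}
where
\[
I=w^3n^2-\gamma w^2n^2+\frac{\chi''}a\big(wn^2+\langle\nabla B,g\rangle\big)^2.
\]

A term $I$ can be negative only if $0<w<\gamma$. This requires $y\in\Omega$, because outside $\Omega$ we have $B\ge2.95a$ and hence $w=1$. Consider such a term. If $wn^2\ge2|\langle\nabla B,g\rangle|$, then $\chi''\ge w$ gives
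\[
I\ge w\Big(\frac{(wn^2)^2}{4a}-\gamma wn^2\Big)\ge-\gamma^3a.
\]
Otherwise $I\ge-2\gamma^2\|\nabla B\|\|g\|$. Since $\|\nabla B_{kj}\|\le C_H\sqrt{a_j}$ and the $a_j$ form a geometric sequence,
\[
\sum I\ge-C_HK\gamma^2(1+\|g\|)\one_\Omega.
\]
Now $K\gamma=1/(80\ell)$ tends to zero as $K$ grows. For large $K$, \eqref{excess} thus yields $\sigma_f\ge\gamma\|\nabla f\|^2$ everywhere.

\smallskip\noindent\emph{The Hessian.}
The matrix $\nabla^2f$ is the sum of a block diagonal matrix, with blocks $\nabla^2P_w$ and $w\nabla^2u$, and of the forms $(\chi''/a)(du+dB)^2$. Where $\chi''\ne0$ we have $u\le2.2a$, so $n^2/a\le5M\kappa'$. Use $(du+dB)^2\le2du^2+2dB^2$, and note that different locks depend on disjoint variables. It follows that $\|\nabla^2f\|$ is at most $CM\kappa'$ plus a number that depends only on $K$. Choosing $\kappa_K$ large, we obtain $\|\nabla^2f\|\le2CM\kappa'$. Since $1/\gamma=O(K\log K)$, a suitable $C_0$ ensures that $f\in\G(\gamma\kappa,\gamma)$.

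\smallskip\noindent\emph{Function values.}
We have $f(0)=5K\ell+O(K)$ and $\|\nabla f(0)\|=|p'(0)|=1$. Every term of $f$ is nonnegative, apart from those of $P$ containing $\phi$, whose total is $O(K)$. Evaluating at $t=t_*$, $v_1=\dots=v_K=H$, $z=0$, we conclude that $|f^*|=O(K)$.

Now let $v_K=0$. For $t\le K\ell$ we have $p\ge4K\ell$. On $[K\ell,t_*+1]$ the function $p+Y_K$ is increasing. For $t\ge t_*+1$ we have $Ah_2(t-t_*)\ge4K\ell$, if $A$ was taken large enough. Hence, with $\Delta=f(0)-f^*$ and $K$ large,
\begin{equation}\label{values}
\Delta\ge4K\ell,\qquad f-f^*\ge\Delta/2\quad\text{on }\{v_K=0\}.
\end{equation}

\smallskip\noindent\emph{Hidden coordinates.}
For $1\le k\le K$ and $0\le q\le N$, let $E(k,q)$ be the coordinate subspace on which
\begin{itemize}
\item $t$, and all $v_i$ and $z_{ij}$ with $i<k$, are arbitrary;
\item $z_{kj}\in E_q$ for all $j$;
\item all other variables, including $v_k,\dots,v_K$, are zero.
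\end{itemize}
List these subspaces lexicographically, and end the list with the whole space. We claim that, near each subspace, $f$ depends only on the coordinates of the next one.

Near a point of $E(k,q)$, we have $\zeta(v_i/H)=\tilde\zeta(v_i/H)=0$ for all $i\ge k$. For $i>k$ this gives $B_{ij}=D_{ij}=0$, and the corresponding $\chi$--terms vanish because $u_{ij}(0)=a_j$. Moreover, $V_i+s_i^2\phi(x_i)$ and $Y_i$ do not depend on $v_i$ near $v_i=0$. Thus no variable of a gate $i>k$ occurs in $f$ locally. This proves the claim for $q=N$.

Let $q<N$. Then $u_{kj}$ depends locally only on $\Pi_{q+1}z_{kj}$, and $u_{kj}\ge a_j/2$ at the point. It remains to show that
\[
-D_{kj}+a_j\,\chi\Big(\frac{u_{kj}+D_{kj}}{a_j}+1.8S_{kj}-2\Big)
\]
does not depend on $v_k$ locally. Outside $\operatorname{supp}D_{kj}$ this holds because $\beta=1$ near $0$. At a point of $\operatorname{supp}D_{kj}$, we have $S_{kj}=1$ nearby, and the argument of $\chi$ is at least $0.25$. There $\chi$ is affine with slope one, so $D_{kj}$ cancels. The claim follows.

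The first subspace $E(1,0)$ may be replaced by $\{0\}$. By \eqref{values},
\[
\widehat U(X)=\frac{f\big(\sqrt{\Delta/(\gamma\kappa)}\,X\big)-f^*}{\Delta}
\]
is a $(\kappa,K(N+1))$--chain, and hence a $(\kappa,KN)$--chain. Finally, $\|\nabla\widehat U(0)\|^2=1/(\Delta\gamma\kappa)\le20/\kappa$. \qed
\end{proof}

\begin{remark}
The Hessian of $P$ grows very quickly with $K$. This affects only the threshold $\kappa_K$, because the Hessians of the locks dominate once $\kappa'$ is large. The recursion therefore pays this cost once, and not at every level.
\end{remark}

\section{Complexity Analysis}\label{sec:4}

We first iterate Lemma \ref{lem:amp}.

\begin{lemma}\label{lem:long}
For every $\eta\in(0,1)$ and all sufficiently large $\kappa$, there is a $(\kappa,N)$--chain $U$ with $N\ge\kappa^{1-\eta}$ and $\|\nabla U(0)\|^2\le20/\kappa$.
\end{lemma}

\begin{proof}
Fix $K$ so large that $\theta=C_0K\log K$ satisfies $K\ge\theta^{1-\eta/2}$. Start from a $(\kappa_K,1)$--chain and apply Lemma \ref{lem:amp} exactly $i=\lfloor\log_\theta(\kappa/\kappa_K)\rfloor$ times. Multiply the first parameter by $\theta$ at each step except the last, where it is set to $\kappa$. The resulting chain has
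\[
N=K^i\ge\big(\kappa/(\theta\kappa_K)\big)^{1-\eta/2},
\]
which exceeds $\kappa^{1-\eta}$ for large $\kappa$. \qed
\end{proof}

To obtain the factor $\log(1/\epsilon)$, we concatenate chains with constants that do not depend on their number.

\begin{lemma}\label{lem:concat}
Let $U$ be a $(\kappa,N)$--chain with $\|\nabla U(0)\|^2\le20/\kappa$, and let $J\ge1$ be an integer. There are a function $\bar f\in\G(C_2,1/(16\kappa))$, with $C_2$ absolute, and a filtration $\bar E_0,\dots,\bar E_{JN}$ satisfying Definition \ref{def:chain}(i) for $\bar f$, such that $\nabla\bar f(0)\ne0$ and, on $\bar E_{JN-1}$,
\begin{equation}\label{concat}
\|\nabla\bar f\|\ge\frac{4^{1-J}}{26}\|\nabla\bar f(0)\|,\qquad
\bar f-\bar f^*\ge\frac{16^{1-J}}4\big(\bar f(0)-\bar f^*\big).
\end{equation}
\end{lemma}

\begin{proof}
Choose a smooth convex function $\Phi$ with $\Phi(\omega)=1$ for $\omega\le\frac14$, $\Phi(\omega)=\omega+\frac12$ for $\omega\ge\frac34$, and $\Phi''\ge\Phi'(1-\Phi')$. For instance, take $\Phi'(\omega)=(1+e^{-\tan(2\pi\omega-\pi)})^{-1}$ on $(\frac14,\frac34)$.

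The function $G(u,v)=u\Phi(v/u)$ extends smoothly to $u\ge0$, $v>0$. With $\omega=v/u$, it satisfies
\begin{gather*}
G\ge\max\{u,v+u/2\},\qquad G_u\in[\tfrac12,1],\qquad G_v=\Phi'(\omega)\in[0,1],\\
\nabla^2G=\frac{\Phi''(\omega)}u(dv-\omega\,du)^2.
\end{gather*}
On separate blocks $z_1,\dots,z_J$, put $u_i=16^{-i}U(4^iz_i)$ and
\[
f_{J+1}=16^{-J-1},\qquad f_i=G(u_i,f_{i+1}),\qquad\bar f=f_1.
\]

\smallskip\noindent\emph{Absence of breakdown.}
Let $\mu_1=1/(16\kappa)$. We prove $\sigma_{f_i}\ge\mu_1\|\nabla f_i\|^2$ by downward induction. Put $n=\|\nabla u_i\|$, $\tilde n=\|\nabla f_{i+1}\|$ and $w=G_v$. Since $G_u^3\sigma_{u_i}\ge2\mu_1n^2$,
\[
\sigma_{f_i}-\mu_1\|\nabla f_i\|^2\ge\mu_1n^2-\mu_1w^2(1-w)\tilde n^2+\frac{\Phi''}{u_i}\big(w\tilde n^2-\omega G_un^2\big)^2.
\]
Only the case $0<w<1$ needs attention, and then $\omega<1$. If $w\tilde n^2\le2n^2$, the first term dominates the second. Otherwise $\tilde n^2\ge2n^2\ge4u_i/\kappa$, so the third term is at least
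\[
\frac{w^3(1-w)\tilde n^4}{4u_i}\ge\frac{w^2(1-w)\tilde n^2n^2}{2u_i}\ge\frac{w^2(1-w)\tilde n^2}{\kappa},
\]
and it dominates the second.

\smallskip\noindent\emph{The Hessian.}
All first derivatives of $G$ lie in $[0,1]$. Thus the Hessians of the $u_i$ contribute at most $\|\xi\|^2$ to $|\nabla^2\bar f[\xi,\xi]|$. The other contributions come from the indices $i_1<i_2<\cdots$ at which $\Phi''\ne0$. Such an index $i$ contributes at most
\[
\frac C{u_i}\Big(\sum_{j\ge i}\sqrt{u_j}\,\|\xi_j\|\Big)^2,
\]
and it satisfies $\frac43f_{i+1}\le u_i\le f_i\le\frac54u_i$. For every $i$ we also have $f_{i+1}\le f_i$ and $\sum_{j\ge i}u_j\le2f_i$.

Let $\xi^{(b)}$ be the part of $\xi$ in the blocks $i_b\le j<i_{b+1}$, the last part extending to $J$. By the Cauchy--Schwarz and Young inequalities, these contributions add up to at most
\[
C\sum_a\Big(\sum_{b\ge a}(3/4)^{(b-a)/2}\|\xi^{(b)}\|\Big)^2\le C\|\xi\|^2.
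\]

\smallskip\noindent\emph{Hidden coordinates and values.}
For $0\le q<N$, let $\bar E_{(i-1)N+q}$ be the subspace on which $z_1,\dots,z_{i-1}$ are arbitrary, $z_i\in E_q$, and the later blocks vanish. On it, $u_i\ge16^{-i}/2$ and $f_{i+1}=16^{-i-1}$. Hence $\omega\le\frac18$ and $f_i=u_i$ nearby, which proves (i).

We have $\bar f(0)=1/16$ and $\bar f^*=16^{-J-1}$. On $\bar E_{JN-1}$ we have $\bar f-\bar f^*\ge u_J/2\ge16^{-J}/4$, and so $\|\nabla\bar f\|^2\ge16^{-J}/(32\kappa)$ by \eqref{PL}. Since $\|\nabla\bar f(0)\|^2\le20/(16\kappa)$ and $\sqrt{640}<26$, \eqref{concat} follows. \qed
\end{proof}

We can now state the main result. The last step of its proof is the usual rotation argument \cite{NY,WS,CDHS}.

\begin{theorem}\label{thm}
For every $\eta\in(0,1)$ there is $\kappa_\eta$ such that the following holds whenever $\kappa=L/\mu\ge\kappa_\eta$ and $0<\epsilon\le1/30$.
\begin{enumerate}
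\item[(a)] There is a dimension $d$ such that, for every deterministic method on $\R^d$, some $f\in\G(L,\mu)$ satisfies
\begin{equation}\label{main}
\|F(X_k)\|>\epsilon\|F(X_0)\|,\qquad f(X_k)-f^*>\epsilon^2\big(f(X_0)-f^*\big)
\end{equation}
for all $k\le\kappa^{1-\eta}\log(1/\epsilon)$.
\item[(b)] For every $R\ge1$ there are a dimension $d$ and a probability distribution on $\G(L,\mu)$ for which the same conclusion holds with probability at least $0.99$, for every randomized method whose queries satisfy $\|X_k\|\le R$.
\end{enumerate}
In both parts, the fields have a zero within distance $1$ of $X_0$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:long} with $\eta/2$ and $\kappa/(16C_2)$. Then apply Lemma \ref{lem:concat} with $J=1+\lfloor\log_4(1/(30\epsilon))\rfloor$. For large $\kappa$, uniformly in $\epsilon$, the number $\bar N=JN$ exceeds $\kappa^{1-\eta}\log(1/\epsilon)$. Multiplying by $L/C_2$, we obtain $\bar f\in\G(L,\mu)$ on some $\R^n$. By \eqref{concat}, it satisfies the strict inequalities in \eqref{main} at every point of $\bar E_{\bar N-1}$. The dilation $c^2\bar f(\cdot/c)$ preserves these properties and, for small $c>0$, brings a minimizer into the unit ball.

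We take $f(X)=\bar f(Q^\top X)$, where $Q\in\R^{d\times n}$ has orthonormal columns. Let $\bar\Pi_q$ be the projection onto $\bar E_q$. We run the method by answering the query $X_q$ with the germ of $\bar f\circ\bar\Pi_{q+1}\circ Q^\top$. This answer involves only the columns that correspond to $\bar E_{q+1}$.

For (a), let $d=n+\bar N$. After seeing $X_q$, choose the new columns needed for $\bar E_{q+1}$ orthogonal to the old ones and to $X_0,\dots,X_q$. At the end, $Q^\top X_q\in\bar E_q$ for all $q<\bar N$. By property (i), all answers were true germs of $f$, and \eqref{main} follows.

For (b), let $Q$ be uniformly distributed. By compactness, there is $r>0$ with the following property. If $q<\bar N$, $\|z\|\le R$ and $\|z-\bar\Pi_qz\|\le r$, then $\bar f=\bar f\circ\bar\Pi_{q+1}$ near $z$, and the inequalities \eqref{main} hold for $\bar f$ at $z$.

Stop the simulated run if it leaves the ball of radius $R$. The query $X_q$ is determined by the seed and the columns corresponding to $\bar E_q$. Conditionally on them, each other column is uniform on the unit sphere of a subspace of dimension at least $d-n$. By Markov's inequality,
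\[
\mathbb P\big(\|(I-\bar\Pi_q)Q^\top X_q\|>r\ \text{ for some }q<\bar N\big)\le\frac{\bar NnR^2}{(d-n)r^2},
\]
which is at most $0.01$ for large $d$. Outside this event, induction on $q$ shows that the simulated run is the true run, and \eqref{main} holds. \qed
\end{proof}

Combining Theorem \ref{thm} with Lemma \ref{lem:PL} identifies the optimal exponent.

\begin{corollary}
Let $\mathcal N(\kappa,\epsilon)$ be the least number of queries with which a deterministic method can guarantee $\|F(X)\|\le\epsilon\|F(X_0)\|$ on $\G(1,1/\kappa)$, in every dimension. As $\kappa\to\infty$,
\[
\mathcal N(\kappa,\epsilon)=\kappa^{1+o(1)}\log(1/\epsilon),
\]
uniformly for $0<\epsilon\le1/30$.
\end{corollary}

\begin{remark}
On $\R^d$, RSANE with the retraction $X+\xi$ and the identity transport is a deterministic method in our sense. If $\epsilon_1\le\mu$, it never breaks down on the fields of Theorem \ref{thm}. Part (a) applies to it for every rule that computes the spectral parameter and the line search from the information gathered.
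\end{remark}

\section{Concluding Remarks}\label{sec:5}

For smooth gradient fields with bounded Jacobian, a uniform absence of breakdown yields a linear rate. The constant--step residual iteration already attains the best exponent of $\kappa$ in that rate. A guarantee of polynomial acceleration for RSANE, or for any other deterministic method, must therefore use more than the breakdown test and the symmetry and boundedness of the Jacobian.

We have not removed the factor $\kappa^{o(1)}$, and we do not know whether the complexity is exactly of order $\kappa\log(1/\epsilon)$. The examples have large dimension, and we impose no bound on their third derivatives. Faster rates remain possible in fixed dimension, under stronger smoothness assumptions, or for special fields such as the eigenvalue problems tested in \cite{OL}.

\end{document}
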